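\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\ma}[1]{\mathsf{#1}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{How Many Measurements Does a Random Spanning Forest Average?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The random spanning forest (RSF) estimator for graph Tikhonov regularization replaces each measurement by the average over its tree. We ask how large this tree is. The trace of the smoother $\ma K$ counts the trees, but we show that a typical vertex is governed by the trace of $\ma K^2$, which can be far smaller. On every weighted graph with $n$ vertices, the expected fraction of vertices in trees of size at most $s$ is at most $64\sqrt{s\tr(\ma K^2)/n}$. A finer form of the bound uses the whole spectrum and is sharp up to constants on lattices of every dimension $d\geq3$. It follows that a single forest attains, at most vertices, the worst-case denoising rate of the exact solution. Letting the regularization vanish, we also find the volume tail of the tree of the origin in the origin-wired spanning forest, up to constants, on all transient groups of polynomial growth. On $\mathbb Z^3$ it is of order $s^{-1/3}$.
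\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{ocal} averaging is the simplest way to denoise a signal, and the noise it leaves depends on the number of measurements averaged. On a graph, Pilavc{\i} \textit{et al.}~\cite{pilavci} showed that Tikhonov regularization is the mean of a random local average: draw a random spanning forest (RSF), and average the signal over each of its trees. The user chooses a parameter $q$, and the graph then determines the sizes of the trees.
\\

\noindent\textbf{The sample size of the RSF estimator.} Let $\ma K=q(\ma L+q\ma I)^{-1}$ be the Tikhonov smoother on a graph with $n$ vertices. The forest has $\tr(\ma K)$ trees on average, a fact used in~\cite{pilavci} for parameter tuning. This suggests that a forest averages $n/\tr(\ma K)$ measurements. The exact smoother reduces noise as much as an average of $n/\tr(\ma K^2)$ measurements. These numbers can be very different: on a large three-dimensional grid they are of order $q^{-1}$ and $q^{-3/2}$. Which of them does a typical vertex see? More generally, what does the spectrum of $\ma K$ say about the distribution of the tree sizes?
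\\

\noindent\textbf{Known results on tree sizes.} The number of trees has an explicit law on any graph~\cite{avena}, and $\tr(\ma K^2)$ can be estimated from two independent forests~\cite{barthelme}. The trees themselves have been studied in special geometries, notably complete graphs and related mean-field models~\cite{lep,dachille}. For uniform spanning trees there are size estimates under high-dimensional assumptions on the degrees, the mixing time and the return probabilities~\cite{revelle,michaeli}.

On an infinite transient graph, conditioning a vertex $o$ to be a root and letting $q\to0$ gives the $o$-wired spanning forest~\cite{jarai}. The tree of $o$ in this forest describes waves in the Abelian sandpile~\cite{waves}. On $\mathbb Z^d$, the probability that it has more than $s$ vertices is of order $s^{-1/2}$ for $d\geq5$~\cite{hutchcroft} and $(\log s)^{1/2}s^{-1/2}$ for $d=4$~\cite{sousi}. For $d=3$, polynomial bounds were given in~\cite{bhupatiraju}, and the best result we are aware of is $s^{-1/3+o(1)}$~\cite{li}.
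\\

\noindent\textbf{Intersections of random walks.} By Wilson's algorithm~\cite{wilson}, two vertices share a tree when a random walk from one meets a loop-erased walk from the other. Lyons, Peres and Schramm~\cite{lps} proved that loop erasure changes such an intersection probability by at most a constant factor. Fitzsimmons and Salisbury~\cite{fitzsimmons} proved that the second moment method estimates it up to constants. Sums of inverse squared eigenvalues appear for the same reason in the intersection times of~\cite{psss}. These tools give the \emph{mean} tree size, and we borrow from the first two. The noise of an estimator, however, comes from its small trees, about which the mean says little.
\\

\noindent\textbf{Our contributions.}
\begin{itemize}
\item We bound the whole lower tail of the tree size in terms of the spectrum of $\ma K$ (Proposition~\ref{prop:main}). There is no assumption on the graph, and $q$ may vary over the vertices. In particular, $256\tr(\ma K^2)/\varepsilon^2$ trees cover all but an expected fraction $\varepsilon$ of the graph.
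\item We prove a converse on vertex-transitive graphs, where the typical size is of order $n/\tr(\ma K^2)$ (Proposition~\ref{prop:converse}).
\item We deduce that the estimator of~\cite{pilavci}, run with one forest, reaches the worst-case rate of the exact smoother at most vertices (Proposition~\ref{prop:denoise}).
\item On lattices of dimension $d\geq3$, we determine up to constants both the lower tail for the RSF and the volume tail for the $o$-wired forest (Proposition~\ref{prop:lattice}). The latter removes the $o(1)$ on $\mathbb Z^3$, covers other groups such as the Heisenberg group, and recovers the two volume tails quoted above from~\cite{hutchcroft,sousi}.
\end{itemize}

\noindent\textbf{Organization of the paper.} Section~\ref{sec:background} fixes the notation and collects the facts we use. Section~\ref{sec:main} contains the main bound and its converse. Section~\ref{sec:applications} applies them to denoising and to lattices, and Section~\ref{sec:conclusion} lists what remains open.

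\section{Background on RSFs}
\label{sec:background}

\subsection{Forests and the averaging estimator}

Let $\mathcal G=(\mathcal V,\mathcal E,w)$ be an undirected weighted graph with $n$ vertices and Laplacian $\ma L$. Fix parameters $q_i>0$ and put
\[
\ma Q=\diag(q_i),\quad \ma K=(\ma L+\ma Q)^{-1}\ma Q,\quad \nu_i=\frac{q_i}{\sum_jq_j}.
\]
The eigenvalues of $\ma K$ are $1=\kappa_1\geq\dots\geq\kappa_n>0$. When $\ma Q=q\ma I$, the measure $\nu$ is uniform, and we write $\ma K_q$ if the parameter matters.

The RSF $\Phi_Q$ is the rooted spanning forest whose probability is proportional to the product of its edge weights and of the $q_i$ at its roots. Let $T(i)$ be the vertex set of the tree containing $i$. The estimator of~\cite{pilavci} is
\[
\bar{\vec x}=\bar{\ma S}\vec y,\qquad \bar x(i)=\frac{\sum_{j\in T(i)}\nu_jy_j}{\nu(T(i))}.
\]
It satisfies $\E[\bar{\ma S}]=\ma K$. A vertex $i$ is a root with probability $\ma K_{ii}$, and with conditional probability $\nu_i/\nu(T(i))$ given the partition into trees~\cite{avena,pilavci}.

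Let $Z,Z_1,Z_2,\dots$ be independent vertices of law $\nu$, independent of the forest. We study $T=T(Z)$ through the numbers
\[
m_k=\E\big[(1-\nu(T))^k\big].
\]
Thus $m_k$ is the expected mass of the trees that contain none of $Z_1,\dots,Z_k$.

\subsection{Killed walks and Wilson's algorithm}

Our walks run in continuous time. They jump from $i$ to $j$ at rate $w(i,j)/q_i$ and are killed at rate $1$. Given $W\subset\mathcal V$, a \emph{$W$-walk} is such a walk stopped on entering $W$, at time $0$ if it starts there.

Wilson's algorithm starts with $W=\emptyset$. It runs a $W$-walk, adds the chronological loop erasure to the forest and its vertices to $W$, and repeats. A walk that is killed creates a root. The output has the law of $\Phi_Q$ for every order of the starting points~\cite{wilson,avena}.

Let $\delta(W)$ be the probability that a $W$-walk started from $\nu$ is killed. Run the algorithm from $Z_1,Z_2,\dots$, and let $W_k$ be the set built by the first $k$ walks. The next walk is killed exactly when the tree of $Z_{k+1}$ contains none of $Z_1,\dots,Z_k$. Hence
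\begin{equation}
m_k=\E[\delta(W_k)].
\label{eq:mk}
\end{equation}

\subsection{Useful properties of killed walks}

Fix $W\neq\mathcal V$ and let $U=\mathcal V\setminus W$. For $i,j\in U$, define
\[
\ma K^U=(\ma L_{UU}+\ma Q_{UU})^{-1}\ma Q_{UU},\quad h_i=\sum_{j\in U}\ma K^U_{ij},\quad g_{ij}=\frac{\ma K^U_{ij}}{\nu_j},
\]
and set $h=0$ on $W$. The entry $\ma K^U_{ij}$ is the expected time that a $W$-walk from $i$ spends at $j$. Since the killing rate is $1$, the number $h_i>0$ is the probability that this walk is killed. So $\delta(W)=\sum_i\nu_ih_i$. By reversibility, $g$ is symmetric.

Start the walk from $\nu$. Let $\ell_i$ be the time it spends at $i\in U$, divided by $\nu_i$, and let $D$ be the event that it is killed. The symmetry of $g$ gives the first identity below. The other two follow from the Markov property, by splitting according to which of the two visits comes first:
\begin{equation}
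\begin{split}
\E[\ell_i]&=h_i,\qquad \E[\ell_i\ell_j]=(h_i+h_j)g_{ij},\\
\E[\ell_i\ell_j\I_D]&=2h_ih_jg_{ij}.
\end{split}
\label{eq:moments}
\end{equation}

\section{The size of the trees}
\label{sec:main}

By Eq.~\eqref{eq:mk}, we need to show that each branch added by Wilson's algorithm decreases $\delta$ by a definite amount. We have no control over the shape of $W_k$, so the estimate must hold for every set $W$.

\subsection{The effect of one branch}

The argument of~\cite{lps} exchanges the futures of two walks with the same law. Here one of the walks is required to be killed, which breaks that symmetry. We compensate by tracking the minimum of $h$ along the other walk.

\begin{proposition}
\label{prop:branch}
Let $W\neq\mathcal V$, and let $\gamma$ be the vertex set of the loop erasure of a $W$-walk started from $\nu$. For all positive weights $(\psi_i)_{i\in U}$,
\begin{equation}
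\delta(W)-\E[\delta(W\cup\gamma)]\geq\frac{\big(\sum_i\psi_ih_i^2\big)^2}{32\sum_{i,j}\psi_i\psi_j(h_i+h_j)g_{ij}^2}.
\label{eq:branch}
\end{equation}
\end{proposition}

\begin{proof}
Let $X$ be the walk that generates $\gamma$, and let $Y$ be an independent copy. Let $D$ be the event that $Y$ is killed, and $H\subset D$ the event that $Y$ is killed and visits $\gamma$. The left side of Eq.~\eqref{eq:branch} is $\P(H)$. We claim that
\begin{equation}
\E[\ell^X_i\ell^Y_i\I_H]\geq h_i^3/4\qquad(i\in U).
\label{eq:key}
\end{equation}

Fix times $s,t$. Condition on $X[0,s]$ and $Y[0,t]$, on the event that both walks are still running and $X_s=Y_t=i$. Let $\beta_0,\dots,\beta_l=i$ be the loop erasure of $X[0,s]$. Let $a$ be the smallest index such that $X$ visits $\beta_a$ from time $s$ on, and let $b$ be the corresponding index for $Y$ from time $t$ on. These indices are conditionally independent with the same law, so $b\leq a$ with probability at least $1/2$.

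The walk $X$ never returns to $\beta_0,\dots,\beta_{a-1}$. Therefore $\beta_0,\dots,\beta_a$ all belong to $\gamma$. If $b\leq a$, the walk $Y$ hits this set at some time $\geq t$. Given all of $X$, the first such time is a stopping time, after which $Y$ is killed with probability at least
\[
\underline h_s=\min_{r\leq s}h(X_r).
\]
The conditional probability of $H$ is thus at least $\underline h_s/2$. Integrating over $s$ and $t$ and using Eq.~\eqref{eq:moments} for $Y$,
\[
\E[\ell^X_i\ell^Y_i\I_H]\geq\frac{h_i}2\cdot\frac1{\nu_i}\int_0^\infty\E\big[\I(X_s=i)\,\underline h_s\big]\,ds.
\]

For $0<c<h_i$, let $U_c=\{j:h_j>c\}$, and let $h_i^c$ be the probability that a walk from $i$ is killed before leaving $U_c$. The Markov property at the exit time gives $h_i\leq h_i^c+c$. The event $\underline h_s>c$ says that $X[0,s]$ stays in $U_c$. Applying the first identity of Eq.~\eqref{eq:moments} with $U_c$ in place of $U$,
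\[
\frac1{\nu_i}\int_0^\infty\E\big[\I(X_s=i)\,\underline h_s\big]\,ds=\int_0^{h_i}h_i^c\,dc\geq\frac{h_i^2}2.
\]
This proves Eq.~\eqref{eq:key}.

Now put $J=\I_D\sum_i(\psi_i/h_i)\,\ell^X_i\ell^Y_i$. By Eqs.~\eqref{eq:key} and~\eqref{eq:moments},
\begin{align*}
\E[J\I_H]&\geq\frac14\sum_i\psi_ih_i^2,\\
\E[J^2]&=2\sum_{i,j}\psi_i\psi_j(h_i+h_j)g_{ij}^2.
\end{align*}
The Cauchy--Schwarz inequality gives $\P(H)\geq\E[J\I_H]^2/\E[J^2]$, which is Eq.~\eqref{eq:branch}.
\end{proof}

\subsection{A spectral bound for all graphs}

For $u>0$, define
\[
\Theta(u)=\sum_{j=1}^n\frac{\kappa_j^2}{\kappa_j+u}\leq\min\Big(\tr(\ma K),\frac{\tr(\ma K^2)}u\Big).
\]
The following proposition is our main result.

\begin{proposition}
\label{prop:main}
For every weighted graph, every $\ma Q$, all $u,\varepsilon>0$ and all integers $k\geq1$,
\begin{align}
m_k&\leq u+64\,\Theta(u)/k,\label{eq:main}\\
\P(\nu(T)\leq\varepsilon)&\leq2u+512\,\varepsilon\,\Theta(u).\label{eq:tail}
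\end{align}
In particular,
\begin{equation}
m_k\leq16\sqrt{\frac{\tr(\ma K^2)}k},\quad \P(\nu(T)\leq\varepsilon)\leq64\sqrt{\varepsilon\tr(\ma K^2)}.
\label{eq:sqrt}
\end{equation}
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:branch} with $\psi_i=\nu_i/(h_i+u)$. Since $h^2/(h+u)\geq h-u$, the sum in the numerator satisfies
\[
\sum_i\psi_ih_i^2\geq(\delta(W)-u)_+.
\]

For the denominator, let $\ma A$ be the symmetric matrix with entries $\sqrt{\nu_i\nu_j}\,g_{ij}$. It is similar to $\ma K^U$. Let $\ma H=\diag(h_i)_{i\in U}$. From
\[
\frac{h_i+h_j}{(h_i+u)(h_j+u)}\leq\frac1{h_i+u}+\frac1{h_j+u}
\]
we obtain
\begin{equation}
\sum_{i,j}\psi_i\psi_j(h_i+h_j)g_{ij}^2\leq2\tr\big(\ma A^2(\ma H+u\ma I)^{-1}\big).
\label{eq:denominator}
\end{equation}
Next, $\ma A\preceq\ma H$. Indeed, for the vector $\vec z$ with entries $\sqrt{\nu_i}f_i$,
\[
\vec z^\top(\ma H-\ma A)\vec z=\frac12\sum_{i,j}\nu_i\nu_jg_{ij}(f_i-f_j)^2\geq0.
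\]
This is a discrete form of the effective potential inequality of~\cite{landscape}. It gives $(\ma H+u\ma I)^{-1}\preceq(\ma A+u\ma I)^{-1}$, so we may replace $\ma H$ by $\ma A$ in Eq.~\eqref{eq:denominator}.

The matrix $\ma A^{-1}$ is a principal submatrix of $\ma I+\ma Q^{-1/2}\ma L\ma Q^{-1/2}$. By Cauchy interlacing, the $j$-th largest eigenvalue of $\ma A$ is at most $\kappa_j$. As $x\mapsto x^2/(x+u)$ is increasing for $x\geq 0$, the right side of Eq.~\eqref{eq:denominator} is at most $2\Theta(u)$. We have shown that
\[
\delta(W)-\E[\delta(W\cup\gamma)]\geq\frac{(\delta(W)-u)_+^2}{64\,\Theta(u)},
\]
and this also holds trivially for $W=\mathcal V$.

Take $W=W_j$ and put $e_j=m_j-u$. By Eq.~\eqref{eq:mk} and Jensen's inequality, $e_j-e_{j+1}\geq(e_j)_+^2/(64\Theta(u))$. If $e_k\leq0$, Eq.~\eqref{eq:main} holds. Otherwise $e_0\geq\dots\geq e_k>0$, and for $j<k$,
\[
\frac1{e_{j+1}}-\frac1{e_j}=\frac{e_j-e_{j+1}}{e_je_{j+1}}\geq\frac1{64\,\Theta(u)}.
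\]
Summing over $j$ gives Eq.~\eqref{eq:main}.

For $\varepsilon\leq1/2$, take $k=\lfloor1/(2\varepsilon)\rfloor\geq1/(4\varepsilon)$. Then $(1-\varepsilon)^k\geq1/2$, so $\P(\nu(T)\leq\varepsilon)\leq2m_k$, which gives Eq.~\eqref{eq:tail}. For $\varepsilon>1/2$, the right side of Eq.~\eqref{eq:tail} exceeds $1$, because $\Theta(u)\geq1/(1+u)$. Finally, Eq.~\eqref{eq:sqrt} follows from $\Theta(u)\leq\tr(\ma K^2)/u$ by optimizing $u$.
\end{proof}

The $k$ heaviest trees carry at least as much mass as the trees of $Z_1,\dots,Z_k$. They therefore leave an expected mass of at most $\varepsilon$ uncovered once $k\geq256\tr(\ma K^2)/\varepsilon^2$, however large $\tr(\ma K)$ may be.

\subsection{A converse for transitive graphs}

Trees can be much larger than $n/\tr(\ma K^2)$. On an unweighted star with $q=1$, this ratio is bounded, yet about half of the leaves belong to the tree of the center. This cannot happen when all vertices look alike. The first inequality below is an instance of the method of~\cite{fitzsimmons}, and we include its short proof. The second transfers it to smaller scales through the coupled forests of~\cite{avena}.

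\begin{proposition}
\label{prop:converse}
Suppose that $\mathcal G$ is vertex-transitive and $\ma Q=q\ma I$. Then
\begin{equation}
\E[\nu(T)]\leq256/\tr(\ma K^2).
\label{eq:mean}
\end{equation}
Moreover, for all $0<u\leq1$ and all integers $k\geq1$,
\begin{equation}
\E\Big[\min\Big(k,\frac1{\nu(T)}\Big)\Big]\geq\frac u{257}\min\big(k,\tr(\ma K_{q/u}^2)\big).
\label{eq:lower}
\end{equation}
\end{proposition}

\begin{proof}
Take $W=\emptyset$. Let $X=(X_0,\dots,X_M)$ be the sequence of vertices visited by a walk started from $\nu$. Let $n_i$ count its visits to $i$, and set $\hat n_i=n_i/\E[n_i]$. We first show that if $a_i\geq0$ are bounded functions of $X$ with $a_i=0$ whenever $n_i=0$, then
\begin{equation}
\E\Big[\Big(\sum_i\E[a_i]\,\hat n_i\Big)^2\Big]\leq16\,\E\Big[\Big(\sum_ia_i\Big)^2\Big].
\label{eq:projection}
\end{equation}
We use the dual form of Doob's inequality: for any filtration $(\mathcal F_j)$ and any $b_j\geq0$, the $L^2$ norm of $\sum_j\E[b_j|\mathcal F_j]$ is at most twice that of $\sum_jb_j$.

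Put $b_j=a_i$ if $j$ is the time of the first visit to $i$, and $b_j=0$ at all other times. Conditioning $b_j$ on the path up to time $j$ turns the sum into $\sum_{j\leq M}f(X_0,\dots,X_j)$, for some function $f$ of finite paths. The law of $X$ is invariant under reversal, since the probability of a path is proportional to
\[
q_{X_0}q_{X_M}\prod_{j<M}w(X_j,X_{j+1})\Big/\prod_{j\leq M}(\ma L+\ma Q)_{X_jX_j}.
\]
For the reversed path, each term of the new sum is a fixed function of the trajectory from the current time on. Condition each term on the past of the reversed path. By the Markov property, the sum becomes $\sum_ic_in_i$ with constants $c_i$. Both steps preserve the expected total assigned to each vertex, so $c_i\E[n_i]=\E[a_i]$. This proves Eq.~\eqref{eq:projection}.

Let $Y$ be an independent copy of $X$, and let $p$ be the probability that they share a vertex. Wilson's algorithm gives $\E[\nu(T)]=\P(Z_2\in T(Z_1))\leq p$. Let $a_i$ indicate that $i$ is the smallest shared vertex, and put $\mu_i=\E[a_i]$, so that $\sum_i\mu_i=p$. Apply Eq.~\eqref{eq:projection} to $X$ with $Y$ fixed, and then to $Y$ with $X$ fixed. This yields
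\[
\E\Big[\Big(\sum_i\mu_i\hat n_i^X\hat n_i^Y\Big)^2\Big]\leq256\,p.
\]
Counting only the pairs of visits in which $i$ comes no later than $j$ gives $\E[\hat n_i\hat n_j]\geq g_{ij}$. Hence $\sum_{i,j}\mu_i\mu_jg_{ij}^2\leq256p$.

The matrix $(g_{ij}^2)$ is positive semidefinite by Schur's product theorem. By transitivity, $\sum_j\nu_jg_{ij}^2=\tr(\ma K^2)$ for every $i$. The Cauchy--Schwarz inequality for this matrix, applied to $\mu$ and $\nu$, gives $\sum_{i,j}\mu_i\mu_jg_{ij}^2\geq p^2\tr(\ma K^2)$. Eq.~\eqref{eq:mean} follows.

For the second statement, let $N_q$ be the expected number of trees of $\Phi_q$ that meet $\{Z_1,\dots,Z_k\}$. A tree of mass $x$ is met with probability at most $\min(kx,1)$, so $N_q$ is at most the left side of Eq.~\eqref{eq:lower}. By Jensen's inequality and Eq.~\eqref{eq:mean},
\begin{equation}
\begin{split}
N_q&=k\,\E\Big[\frac1{\#\{j\leq k:Z_j\in T(Z_1)\}}\Big]\\
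&\geq\frac k{1+k\,\E[\nu(T)]}\geq\frac{\min(k,\tr(\ma K_q^2))}{257}.
\end{split}
\label{eq:count}
\end{equation}

It remains to show that $N_q\geq uN_{q/u}$. We use the cycle-popping form of Wilson's algorithm, whose output does not depend on the order of popping~\cite{wilson}. Give each vertex $i$ a stack of independent instructions: ``go to $j$'', ``stop'' and ``stay'', with weights $w(i,j)$, $q$ and $q/u-q$. If ``stay'' is popped as a cycle of length one, the output is $\Phi_q$. Popping only the longer cycles first produces $\Phi_{q/u}$, in which each root independently shows ``stop'' with probability $u$. The trees of these roots are never popped afterwards, so they lie in distinct trees of $\Phi_q$. Thus $N_q\geq uN_{q/u}$, and Eq.~\eqref{eq:count} at parameter $q/u$ completes the proof.
\end{proof}

Eqs.~\eqref{eq:sqrt} and~\eqref{eq:mean} answer the question of the introduction. Uniformly over vertex-transitive graphs and over $q$, the variable $|T|\tr(\ma K^2)/n$ is tight in $(0,\infty)$. On any other graph, it is still bounded away from $0$ in probability.

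\section{Applications}
\label{sec:applications}

\subsection{Denoising with one forest}

Let $\ma Q=q\ma I$ and $\vec y=\vec x+\bm\epsilon$, where the noise has independent centered entries of variance $\sigma^2>0$ and is independent of the forest. Define
\[
r^2=\frac{\vec x^\top(\ma I-\ma K)\vec x+\sigma^2\tr(\ma K^2)}n.
\]
This is the usual rate of the exact smoother. Indeed, over the signals with $\vec x^\top\ma L\vec x\leq R^2$, the largest mean squared error per vertex of $\ma K\vec y$ is
\[
\frac1n\Big(R^2\max_j\frac{\lambda_j}{(q+\lambda_j)^2}+\sigma^2\tr(\ma K^2)\Big),
\]
where the $\lambda_j$ are the eigenvalues of $\ma L$. If one of them lies in $[q/2,2q]$, this error is at least $2r^2/9$ for every signal in the class, because $\ma I-\ma K\preceq\ma L/q$.

A single forest has mean squared error $(\vec x^\top(\ma I-\ma K)\vec x+\sigma^2\tr(\ma K))/n$, since $\bar{\ma S}$ is an orthogonal projection with mean $\ma K$. The sample mean needs about $\tr(\ma K)/\tr(\ma K^2)$ forests to bring the noise term down to that of $\ma K\vec y$. The next result shows that this effort is spent on a small fraction of the vertices.

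\begin{proposition}
\label{prop:denoise}
On every weighted graph, for every signal and every $t\geq1$, the estimate from one forest satisfies
\[
\frac1n\,\E\,\#\{i:|\bar x(i)-x_i|>2tr\}\leq\frac{129}t.
\]
\end{proposition}

\begin{proof}
Write $\bar{\vec x}-\vec x=(\bar{\ma S}-\ma I)\vec x+\bar{\ma S}\bm\epsilon$, and evaluate at the uniform vertex $Z$. The first term has second moment $\vec x^\top(\ma I-\ma K)\vec x/n\leq r^2$. Its modulus exceeds $tr$ with probability at most $t^{-2}$.

Given the forest and $Z$, the second term is centered with variance $\sigma^2/|T|$. By Chebyshev's inequality and Eq.~\eqref{eq:sqrt}, its modulus exceeds $tr$ with probability at most
\begin{align*}
&\E\Big[\min\Big(1,\frac1{t^2\tr(\ma K^2)\,\nu(T)}\Big)\Big]\\
&\qquad=\int_0^1\P\Big(\nu(T)\leq\frac1{zt^2\tr(\ma K^2)}\Big)\,dz\leq\frac{128}t.\qedhere
\end{align*}
\end{proof}

\noindent\textbf{A remark.} The remaining vertices can be repaired by applying a second, independent forest $\bar{\ma S}'$ to the output of the first. The noise term is then $\sigma^2\E[\tr(\bar{\ma S}'\bar{\ma S})]=\sigma^2\tr(\ma K^2)$. Since $\E[\bar{\ma S}\ma K\bar{\ma S}]\preceq\ma K$, the signal term is at most $\vec x^\top(\ma I-2\ma K^2+\ma K)\vec x\leq3\vec x^\top(\ma I-\ma K)\vec x$. Thus $\bar{\ma S}'\bar{\ma S}\vec y$ has mean squared error at most $3r^2$ per vertex, although its mean over the forests is now $\ma K^2\vec y$.

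\subsection{Lattices and the wired forest}

Let $\mathcal G$ now be an infinite, locally finite, unweighted vertex-transitive graph with a marked vertex $o$. We assume the following:
\begin{itemize}
\item there are finite vertex-transitive graphs that agree with $\mathcal G$ on arbitrarily large balls;
\item $p_t:=(e^{-t\ma L})_{oo}\asymp(1+t)^{-d/2}$ for an integer $d\geq3$.
\end{itemize}
Both hold for $\mathbb Z^d$. They also hold for every Cayley graph of a group of polynomial growth of degree $d\geq3$, since such groups are residually finite and their return probabilities are given in~\cite{hebisch}. The constants $c,C$ and those implicit in $\asymp$ depend only on $\mathcal G$.

Wilson's algorithm defines $\Phi_q$ on $\mathcal G$, and we let $T$ be the tree of $o$. The $o$-wired forest is obtained by starting the algorithm from $W=\{o\}$ with no killing, a walk that never stops contributing its infinite loop erasure~\cite{jarai}. Let $\mathfrak T$ be the tree of $o$ in that forest. For $s\geq1$, define
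\[
\tau(s)=\begin{cases}s^{2/3}&d=3,\\ \sqrt{s\log(es)}&d=4,\\ \sqrt s&d\geq5.\end{cases}
\]

\begin{proposition}
\label{prop:lattice}
There is a constant $s_0$ such that, uniformly over $s\geq s_0$ and $0<q\leq1/\tau(s)$,
\begin{equation}
\P(|T|\leq s)\asymp q\,\tau(s).
\label{eq:massive}
\end{equation}
Moreover, for all $s\geq1$,
\begin{equation}
\P(|\mathfrak T|>s)\asymp\tau(s)/s.
\label{eq:wired}
\end{equation}
\end{proposition}

\begin{proof}
\emph{Passage to the infinite graph.} For a finite connected set $A\ni o$, the event $T=A$ is decided by the walks started from $A$ and its neighbors. For fixed $q$, these walks have finite range. So the law of $|T|$ on the approximating graphs converges, on $\mathbb N\cup\{\infty\}$, to its law on $\mathcal G$. The same holds for the law $\P^o$ of the forest conditioned on $o$ being a root, which is generated by starting from $W=\{o\}$.

On a finite transitive graph, for $\theta>0$,
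\begin{align*}
\frac{\Theta(q/\theta)}n&=q\int_0^\infty e^{-qt}(1-e^{-\theta t})\,p_t\,dt,\\
\frac{\tr(\ma K_\theta^2)}n&=\theta^2\int_0^\infty te^{-\theta t}p_t\,dt.
\end{align*}
Both integrals pass to the limit by dominated convergence. On $\mathcal G$ and for $\theta\leq1$, the first expression is at most $Cq\theta b(\theta)$ and the second is of order $\theta^2b(\theta)$. Here $b(\theta)$ equals $\theta^{-1/2}$, $\log(e/\theta)$ or $1$ according as $d=3$, $d=4$ or $d\geq5$. We choose $\theta=1/\tau(s)$, for which $\theta^2b(\theta)\asymp1/s$. We also note that, for $M\geq1$,
\begin{equation}
M^{1/2}\tau(s)\leq\tau(Ms)\leq CM^{2/3}\tau(s).
\label{eq:regular}
\end{equation}

\emph{Proof of Eq.~\eqref{eq:massive}.} Eq.~\eqref{eq:tail}, with $u=q/\theta$ and $\varepsilon=s/n$, gives in the limit
\begin{equation}
\P(|T|\leq s)\leq Cq\,\tau(s)\qquad(s\geq1,\ q>0).
\label{eq:upper}
\end{equation}
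Put
\[
F(s)=\E\Big[\min\Big(\frac1s,\frac1{|T|}\Big)\Big]=\int_s^\infty\P(|T|\leq z)\,\frac{dz}{z^2}.
\]
Eqs.~\eqref{eq:regular} and~\eqref{eq:upper} bound $F(s)$ from above. Eq.~\eqref{eq:lower}, with $u=q/\theta\leq1$ and $k=\lceil n/s\rceil$, bounds it from below after division by $n$. Together they give
\begin{equation}
F(s)\asymp q\,\tau(s)/s\qquad(s\geq1,\ q\tau(s)\leq1).
\label{eq:F}
\end{equation}
For $1\leq M\leq s$, splitting according to whether $|T|\leq s$ gives
\[
F(s/M)\leq\frac Ms\,\P(|T|\leq s)+F(s).
\]
By Eqs.~\eqref{eq:regular} and~\eqref{eq:F}, $M\,\P(|T|\leq s)\geq(cM^{1/3}-C)\,q\tau(s)$. A large constant $M=s_0$ yields the lower bound in Eq.~\eqref{eq:massive}.

\emph{Proof of Eq.~\eqref{eq:wired}.} On a finite graph, $o$ is a root with conditional probability $1/|T|$ given $T$. Hence
\begin{equation}
F(s)=\ma K_{oo}\,\E^o[\min(|T|/s,1)],
\label{eq:rooted}
\end{equation}
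and this identity passes to $\mathcal G$. As $q\to0$, the ratio $\ma K_{oo}/q$ tends to $\int_0^\infty p_t\,dt\in(0,\infty)$.

We check that $\P^o(T=A)\to\P(\mathfrak T=A)$ for every finite connected $A\ni o$. Start the walks from $A$ and its neighbors. Use the same infinite trajectories for all $q$, coupled so that the number of steps before each killing tends to infinity as $q\to0$. We claim that after each walk, almost surely:
\begin{itemize}
\item on any fixed finite set, $W$ eventually agrees with its value for the unkilled walks;
\item the finite part of $W$ attached to $o$ eventually equals its value for the unkilled walks.
\end{itemize}
Suppose that this holds before some walk. If its unkilled version hits $W$, then for small $q$ it produces the same branch with the same endpoint. Otherwise it never meets the part attached to $o$, and its number of steps tends to infinity. By transience, its loop erasure then stabilizes on every finite set. The claim follows by induction, and so does the convergence.

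Eqs.~\eqref{eq:F} and~\eqref{eq:rooted} now give
\[
G(s):=\E[\min(|\mathfrak T|/s,1)]\asymp\tau(s)/s\qquad(s\geq1).
\]
The upper bound in Eq.~\eqref{eq:wired} is $\P(|\mathfrak T|>s)\leq G(s)$. For the lower bound, note that $G(Ms)\leq G(s)/M+\P(|\mathfrak T|>s)$. By Eq.~\eqref{eq:regular},
\[
\P(|\mathfrak T|>s)\geq\frac{c\sqrt M-C}M\cdot\frac{\tau(s)}s,
\]
and we take $M$ to be a large constant.
\end{proof}

Thus Eq.~\eqref{eq:tail} is sharp up to constants at every scale between $s_0$ and the typical size, including the logarithm in dimension four. For $d\geq5$, the simpler bound in Eq.~\eqref{eq:sqrt} is already sharp, so its exponent $1/2$ cannot be improved.

\section{Conclusion}
\label{sec:conclusion}

The two classical counts of the degrees of freedom of a linear smoother both have a meaning for the RSF. The first, $\tr(\ma K)$, counts all the trees. The second, $\tr(\ma K^2)$, bounds up to a constant the number of trees needed to cover most of the graph, and gives the right order on transitive graphs. The gap between them consists of small trees, which dominate the noise of the RSF estimator while affecting few vertices.

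Our constants are not optimized and are too large to predict numerical performance. The main bound concerns a random vertex, and we give no analogue for a prescribed vertex of an inhomogeneous graph. We also make no claim that Eq.~\eqref{eq:tail} is sharp below the typical size in dimensions one and two.

\begin{thebibliography}{99}

\bibitem{pilavci} Y.~Y. Pilavc{\i}, P.-O. Amblard, S.~Barthelm\'e, and N.~Tremblay, ``Graph Tikhonov regularization and interpolation via random spanning forests,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~7, 2021, arXiv:2011.10450.

\bibitem{avena} L.~Avena and A.~Gaudilli\`ere, ``Two applications of random spanning forests,'' \emph{J. Theoret. Probab.}, vol.~31, pp.~1975--2004, 2018.

\bibitem{barthelme} S.~Barthelm\'e, F.~Castell, A.~Gaudilli\`ere, C.~M\'elot, M.~Quattropani, and N.~Tremblay, ``Spectrum estimation through Kirchhoff random forests,'' arXiv:2507.19164, 2025.

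\bibitem{lep} L.~Avena, A.~Gaudilli\`ere, P.~Milanesi, and M.~Quattropani, ``Loop-erased partitioning of a graph: mean-field analysis,'' \emph{Electron. J. Probab.}, vol.~27, 2022.

\bibitem{dachille} M.~D'Achille, N.~Enriquez, and P.~Melotti, ``Massive spanning forests on the complete graph: exact distribution and local limit,'' \emph{Random Structures Algorithms}, vol.~68, 2026.

\bibitem{revelle} Y.~Peres and D.~Revelle, ``Scaling limits of the uniform spanning tree and loop-erased random walk on finite graphs,'' preprint, 2004.

\bibitem{michaeli} P.~Michaeli, A.~Nachmias, and M.~Shalev, ``The diameter of uniform spanning trees in high dimensions,'' \emph{Probab. Theory Related Fields}, vol.~179, 2021.

\bibitem{jarai} A.~A. J\'arai and F.~Redig, ``Infinite volume limit of the Abelian sandpile model in dimensions $d\geq3$,'' \emph{Probab. Theory Related Fields}, vol.~141, 2008.

\bibitem{waves} E.~V. Ivashkevich, D.~V. Ktitarev, and V.~B. Priezzhev, ``Waves of topplings in an Abelian sandpile,'' \emph{Physica A}, vol.~209, 1994.

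\bibitem{hutchcroft} T.~Hutchcroft, ``Universality of high-dimensional spanning forests and sandpiles,'' \emph{Probab. Theory Related Fields}, vol.~176, 2020.

\bibitem{sousi} T.~Hutchcroft and P.~Sousi, ``Logarithmic corrections to scaling in the four-dimensional uniform spanning tree,'' \emph{Comm. Math. Phys.}, vol.~401, 2023.

\bibitem{bhupatiraju} S.~Bhupatiraju, J.~Hanson, and A.~A. J\'arai, ``Inequalities for critical exponents in $d$-dimensional sandpiles,'' \emph{Electron. J. Probab.}, vol.~22, 2017.

\bibitem{li} X.~Li, R.~Liu, and D.~Shiraishi, ``Tail exponents of the three-dimensional uniform spanning tree and Abelian sandpile,'' preprint, 2026.

\bibitem{wilson} D.~B. Wilson, ``Generating random spanning trees more quickly than the cover time,'' in \emph{Proc. 28th ACM STOC}, 1996, pp.~296--303.

\bibitem{lps} R.~Lyons, Y.~Peres, and O.~Schramm, ``Markov chain intersections and the loop-erased walk,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~39, 2003.

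\bibitem{fitzsimmons} P.~J. Fitzsimmons and T.~S. Salisbury, ``Capacity and energy for multiparameter Markov processes,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~25, 1989.

\bibitem{psss} Y.~Peres, T.~Sauerwald, P.~Sousi, and A.~Stauffer, ``Intersection and mixing times for reversible chains,'' \emph{Electron. J. Probab.}, vol.~22, 2017.

\bibitem{landscape} D.~N. Arnold, G.~David, M.~Filoche, D.~Jerison, and S.~Mayboroda, ``Localization of eigenfunctions via an effective potential,'' \emph{Comm. Partial Differential Equations}, vol.~44, 2019.

\bibitem{hebisch} W.~Hebisch and L.~Saloff-Coste, ``Gaussian estimates for Markov chains and random walks on groups,'' \emph{Ann. Probab.}, vol.~21, 1993.

\end{thebibliography}

\end{document}
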